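# Learning the Causal Subspace Without Learning the Surface: Minimax Rates with Many Balanced Confounder Strata

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal sufficient dimension reduction seeks the $d$-dimensional subspace through which a $p$-dimensional exposure determines the causal exposure-response surface. The convergence guarantee of Hsiao, Chang and Nabi (2026) for this subspace requires a consistent first-stage estimate of the surface. We find the best possible accuracy from $n$ observations when the confounder has $K$ strata of comparable probability. We assume a bounded outcome, strong positivity on a cube, a nondegenerate surface, and nuisance functions of smoothness $s>1$ in the exposure.

If the reduction is valid within every stratum, as their assumption of a well-defined reduced exposure implies, the minimax risk has exact order
$$\min\Big\{1,\ n^{-1/2}+\big(K/n^2+K^3/n^4\big)^{2s/(4s+d)}\Big\}.$$
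The subspace can therefore be learned if and only if $K=o(n^{4/3})$, although the surface cannot be learned when $K=\lceil n^\kappa\rceil$ with $\kappa>1$. If the reduction is valid only on average over strata, the subspace is also unlearnable for $\kappa>1$. For $0<\kappa<1$ we obtain its rate up to logarithms. That exponent depends on $p$ in place of $d$, and it changes form infinitely often as $\kappa\uparrow1$.

## 1 Introduction

Studies of exposure mixtures often adjust for categorical confounders with many levels, such as neighborhoods, clinics or cross-classified demographic variables. Their target is the exposure-response surface (ERS) $\mu(x)=\mathbb E(Y^x)$, $x\in\mathbb R^p$. Causal sufficient dimension reduction assumes that $\mu$ depends only on a $d$-dimensional projection of $x$, and estimates the corresponding *causal central mean subspace* (CCMS; Nabi et al., 2022; Hsiao et al., 2026).

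Hsiao et al. (2026) first estimate $\mu$ and then apply the MAVE procedure of Xia et al. (2002) to the fitted values. Their Theorem 1 bounds the subspace error by
$$O_p\Big(h^3+h\{\log n/(nh^p)\}^{1/2}+R_n/h\Big),\tag{1}$$
where $h$ is a bandwidth and $R_n$ is the uniform first-stage error. Even with $R_n=0$, this bound is no smaller than $(\log n/n)^{3/(p+4)}$. We ask how far (1) can be improved, and whether the surface has to be learned at all.

The answer depends on their Assumption 4, under which exposures with the same projection have the same potential outcome. They introduce it to interpret the reduced exposure, and do not use it to derive (1). We show that it has large statistical consequences.

Several lines of work are close to ours. Li et al. (2003) study a mean subspace shared by a fixed number of groups. Zeng et al. (2024) bound the minimax risk for the average effect of a binary treatment with many strata. Minimax rates for conditional effects with continuous covariates are studied by Kennedy et al. (2024), Hou and Li (2026) and Liu and Neykov (2026). Panel methods use pairs within a stratum, either under monotonicity (Manski, 1987) or to identify weighted average derivatives (Hoderlein and White, 2012). In our model such weighted derivatives can all vanish. We know of no earlier minimax rate for the CCMS with a growing number of strata.

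Our proofs draw on existing ideas. Canonne et al. (2018) test conditional independence with four observations per stratum, and prove lower bounds by matching three moments; see also Neykov et al. (2021). We combine this idea with the correlated nuisance perturbations of Robins et al. (2009). The upper bounds use twicing kernels (Newey et al., 2004) and truncated multilinear expansions (Kerkyacharian and Picard, 1996; Robins et al., 2008).

Under the conditions of Section 2, we make three contributions. (i) For reductions valid in every stratum, we find the minimax rate up to constants for every $K$, using an estimator that fits no nuisance function. (ii) For reductions valid on average, we find the minimax exponent for $K=\lceil n^\kappa\rceil$ at every positive $\kappa\ne1$. (iii) We exhibit a range of $K$ in which the subspace and its dimension can be learned but no first stage is uniformly consistent.

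Section 2 defines the two models, and Sections 3 and 4 give their rates. Section 5 returns to two-stage estimation, and Section 6 discusses limitations. The appendices contain the proofs.

## 2 Stratified causal dimension reduction framework

### 2.1 Setup and identification

We observe $n$ independent copies of $O=(Y,X,C)$, with $Y\in[-1,1]$, $X\in\mathcal X=[-\frac12,\frac12]^p$ and $C\in\{1,\dots,K\}$. Let $w_c=\mathbb P(C=c)$, let $\pi_c$ be the density of $X$ given $C=c$, and let $m_c(x)=\mathbb E(Y\mid X=x,C=c)$. Under consistency, conditional ignorability and positivity,
$$\mu=\sum_c w_cm_c.$$

Fix $1\le d<p$ and $s>1$. The Hölder norm $\|\cdot\|_{C^s}$ controls the derivatives up to order $\lceil s\rceil-1$ and the Hölder seminorm of the highest ones. Matrix norms are operator norms.

**Assumption 1 (Regularity).** For constants $L$ and $\lambda$:

(a) *Balance:* $L^{-1}\le Kw_c\le L$ for all $c$.

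(b) *Positivity and smoothness:* $\pi_c\ge L^{-1}$ and $\|\pi_c\|_{C^s},\|m_c\|_{C^s}\le L$ for all $c$.

(c) *Nondegeneracy:* the $d$th largest eigenvalue of $\int_{\mathcal X}\nabla\mu\nabla\mu^\top$ is at least $\lambda$.

With $s=3$, parts (b) and (c) are uniform versions of Assumptions 1(b), 2(a) and 7(d) of Hsiao et al. (2026). Throughout, $L\ge L_0$ and $0<\lambda\le\lambda_0$, where $L_0$ and $\lambda_0$ depend only on $(p,d,s)$. Only the lower bounds need this restriction.

### 2.2 Two forms of causal sufficiency

**Definition 1 (Mean and stratumwise sufficiency).** The model $\mathcal M_{\rm mean}$ consists of the laws satisfying Assumption 1 for which some $d$-dimensional subspace $\mathcal S$ contains $\nabla\mu(x)$ for all $x$. The submodel $\mathcal M_{\rm str}$ requires $\nabla m_c(x)\in\mathcal S$ for all $x$ and $c$.

By nondegeneracy, $\mathcal S$ is the CCMS. Mean sufficiency is the structural condition behind (1). Assumption 4 of Hsiao et al. (2026) implies stratumwise sufficiency, since $m_c(x)=\mathbb E(Y^x\mid C=c)$.

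Conversely, our lower bounds use outcomes in $\{-1,1\}$. These can be generated as $Y^x=\operatorname{sign}\{m_C(x)-U\}$, with $U$ independent and uniform on $[-1,1]$. The hard instances in $\mathcal M_{\rm str}$ therefore satisfy that assumption itself.

Let $P$ be the orthogonal projection onto $\mathcal S$, and define
$$\mathcal R(\mathcal M)=\inf_{\hat P}\sup_{\mathbb P\in\mathcal M}\mathbb E\|\hat P-P\|,\qquad N_j=\frac{n^j}{K^{j-1}}.$$
Up to constants, $N_j$ is the expected number of $j$-tuples of observations sharing a stratum. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $(p,d,s,L,\lambda)$ and, where they appear, on $\kappa$ and fixed tuple sizes. All statements are for sufficiently large $n$.

## 3 Estimation of the CCMS under stratumwise sufficiency

### 3.1 A criterion based on four observations

Two nearby observations from stratum $c$ estimate the weighted gradient $\pi_c^2\nabla m_c$. These gradients can cancel across strata. Their outer products cannot, and an outer product can be estimated from two pairs.

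For a function $H$ of $J$ observations, split the sample into $J$ folds of size $\lfloor n/J\rfloor$. Let $\mathbb U[H]$ be the average of
$$K^{J-1}\mathbf 1\{C_1=\dots=C_J\}\,H(O_1,\dots,O_J)$$
over all choices of one observation from each fold.

Fix a small constant $\eta>0$, and let $\mathcal X_\eta$ be the set of points of $\mathcal X$ at distance at least $5\eta$ from its boundary. For a candidate projection $Q$ of rank $d$, put $Q^\perp=I-Q$. We use three weights.

- $\phi$ is a smooth probability density supported in the ball of radius $\eta$.
- $\psi_Q$ is the multiple of the indicator of the $\eta$-ball in $\operatorname{ran}Q^\perp$ for which $\int vv^\top\psi_Q(v)\,dv=Q^\perp$. The function $\psi_0$ is defined likewise on $\mathbb R^p$.
- $W_h=2k_h-k_h*k_h$ is a function on $\operatorname{ran}Q$, with $k_h=h^{-d}k(\cdot/h)$ and $h\le\eta$. Here $k$ is bounded, radial and supported in the unit ball. It has integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$.

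With $v=X-X'$, define
$$
\begin{aligned}
U_Q(u;O,O')&=(Y-Y')\,\phi(X'-u)\,W_h(Qv)\,\psi_Q(Q^\perp v)\,Q^\perp v,\\
V(u;O,O')&=(Y-Y')\,\phi(X'-u)\,\psi_0(v)\,v,\\
\hat\Psi(Q)&=\mathbb U\Big[\int_{\mathcal X_\eta}U_Q(u;O_1,O_2)V(u;O_3,O_4)^\top du\Big].
\end{aligned}\tag{2}
$$
The first pair measures how the outcome changes in the directions that $Q$ discards. The second pair serves as its instrument. Our estimator makes $\|\hat\Psi(Q)\|$ small by the coarse-to-fine search specified in Appendix B.1.

### 3.2 The minimax rate

**Theorem 1 (Stratumwise sufficiency).** Uniformly over $K\ge1$,
$$\mathcal R(\mathcal M_{\rm str})\asymp r_n:=\min\Big\{1,\ n^{-1/2}+\Big(\frac K{n^2}+\frac{K^3}{n^4}\Big)^{\frac{2s}{4s+d}}\Big\}.$$
The estimator based on (2) attains this rate. The lower bound holds even if $w_c=1/K$ is known.

Appendices B.1 and B.2 give the proof.

The rate is $n^{-1/2}$ exactly when $K\lesssim n^{1-d/(4s)}$. Beyond that point it is governed by the number of pairs until $K=n$, and then by the number of quadruples. The exponent does not involve $p$.

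**Remark 1 (Why triples do not suffice).** Let $G$ be a small function with $\int G=0$. Give a stratum the density $1+aG(x)+by$ with respect to the uniform law on $\mathcal X\times\{-1,1\}$. Its regression function is $b/(1+aG)$, which is constant whenever $ab=0$.

Now draw $(a,b)$ from the vertices of a square centered at the origin. If the vertices lie on the axes, there is no causal effect. A suitable rotation of the square creates a nonconstant ERS. It leaves the moments of degree at most three unchanged, and hence also the law of any three observations from the stratum.

## 4 Estimation of the CCMS under mean sufficiency

Under mean sufficiency, the individual $m_c$ may vary in every direction. Tuples of all sizes can then affect the rate.

**Theorem 2 (Mean sufficiency).** Let $K=\lceil n^\kappa\rceil$. If $0<\kappa<1$, then for some constant $A$,
$$n^{-\alpha}\lesssim\mathcal R(\mathcal M_{\rm mean})\lesssim n^{-\alpha}(\log n)^A,\qquad
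\alpha=\min_{M=1,2,\dots}\frac{sM\{M-(M-1)\kappa\}}{2sM+(M-1)p}.\tag{3}$$
If $\kappa>1$, then $\mathcal R(\mathcal M_{\rm mean})\asymp1$.

Appendices B.3 and B.4 give the proof.

The exponent equals $1/2$ exactly when $\kappa\le1-p/(4s)$. At $\kappa=1$, the terms in (3) decrease strictly in $M$ to $s/(2s+p)$. The minimizing $M$ therefore tends to infinity as $\kappa\uparrow1$, and $\alpha$ has infinitely many linear pieces.

Table 1 evaluates both theorems at the smoothness assumed by Hsiao et al. (2026) and the dimensions of their simulations. For these values, (1) has exponent at most $3/14\approx0.214$.

**Table 1.** Minimax exponents for $s=3$, $p=10$, $d=2$ and $K=\lceil n^\kappa\rceil$.

| $\kappa$ | 0.1 | 0.5 | 0.9 | 1.2 | 4/3 |
|---|---|---|---|---|---|
| Stratumwise sufficiency | 0.500 | 0.500 | 0.471 | 0.171 | 0 |
| Mean sufficiency | 0.500 | 0.409 | 0.284 | 0 | 0 |

## 5 Consequences for two-stage estimation

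**Proposition 1 (No consistent first stage).** Let $K=\lceil n^\kappa\rceil$ with $\kappa>1$. There is a constant $\delta>0$ such that every estimator $\hat\mu$, even one that is given $\mathcal S$, satisfies
$$\sup_{\mathbb P\in\mathcal M_{\rm str}}\mathbb P\Big(\max_{i\le n}|\hat\mu(X_i)-\mu(X_i)|\ge\delta\Big)\ge\frac15 .$$
The same holds for the error in $L^2(\mathcal X)$.

For $1<\kappa<4/3$, no first stage can thus make (1) tend to zero uniformly over $\mathcal M_{\rm str}$. Yet Theorem 1 recovers the subspace at the rate $n^{-2s(4-3\kappa)/(4s+d)}$.

The structural dimension can also be found without a first stage. In the next result, $d=0$ means that every $m_c$ is constant and that Assumption 1(c) is dropped.

**Proposition 2 (Structural dimension).** Over the union of the models $\mathcal M_{\rm str}$ for $0\le d<p$, some estimator satisfies
$$\sup\mathbb P(\hat d\ne d)\lesssim n^{-1}+K/n^2+K^3/n^4.$$
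If $K/n^{4/3}\to\infty$, every estimator has worst-case error probability at least $\frac12-o(1)$.

Appendix B.5 proves both propositions.

## 6 Discussion

With many balanced strata, assuming a well-defined reduced exposure changes what can be learned. It replaces $p$ by $d$ in the rate and raises the critical exponent of $K$ from $1$ to $4/3$. Between these exponents, the causally relevant directions can be recovered although the surface along them cannot.

These are worst-case statements. Pairs may suffice at a particular law where the weighted gradients do not cancel. The estimators use $s$, $L$ and $\lambda$, and the search over subspaces is not designed for computation. We have not treated unbalanced strata or continuous confounders. Theorem 2 also leaves open the logarithmic factor and the case $\kappa=1$.

## References

Canonne, C., Diakonikolas, I., Kane, D. and Stewart, A. (2018). Testing conditional independence of discrete distributions. *STOC*.

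Hoderlein, S. and White, H. (2012). Nonparametric identification in nonseparable panel data models with generalized fixed effects. *J. Econometrics* 168.

Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Hsiao, T. W., Chang, H. H. and Nabi, R. (2026). Causal sufficient dimension reduction for multiple continuous exposures with an application to environmental mixtures. arXiv:2606.14840.

Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.* 52.

Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.* 24.

Li, B., Cook, R. D. and Chiaromonte, F. (2003). Dimension reduction for the conditional mean in regressions with categorical predictors. *Ann. Statist.* 31.

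Liu, S. and Neykov, M. (2026). Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.

Manski, C. (1987). Semiparametric analysis of random effects linear models from binary panel data. *Econometrica* 55.

Nabi, R., McNutt, T. and Shpitser, I. (2022). Semiparametric causal sufficient dimension reduction of multidimensional treatments. *UAI*.

Newey, W., Hsieh, F. and Robins, J. (2004). Twicing kernels and a small bias property of semiparametric estimators. *Econometrica* 72.

Neykov, M., Balakrishnan, S. and Wasserman, L. (2021). Minimax optimal conditional independence testing. *Ann. Statist.* 49.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.

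Xia, Y., Tong, H., Li, W. K. and Zhu, L.-X. (2002). An adaptive estimation of dimension reduction space. *J. R. Stat. Soc. B* 64.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

# Appendix

## A Technical lemmas

Write $\mathbb E_c$ for expectation when all arguments are drawn independently from stratum $c$. Write $\mathrm{Hel}^2(q,q')=\int(\sqrt q-\sqrt{q'})^2$.

**Lemma S1 (Within-stratum statistics).** For fixed $J$, we have $\mathbb E\,\mathbb U[H]=K^{J-1}\sum_cw_c^J\,\mathbb E_cH$ and
$$\mathbb E\big\|\mathbb U[H]-\mathbb E\,\mathbb U[H]\big\|^2\lesssim\sum_{\emptyset\ne S\subseteq\{1,\dots,J\}}N_{|S|}^{-1}\max_c\mathbb E_c\big\|\mathbb E_c(H\mid O_i,\,i\in S)\big\|^2.$$

*Proof.* The mean is immediate. For the variance, work entrywise. In the Hoeffding decomposition, the component indexed by $S$ has variance at most $\lfloor n/J\rfloor^{-|S|}$ times the second moment of the summand's conditional mean given $(O_i)_{i\in S}$.

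That conditional mean is zero unless these observations share a stratum $c$. It then equals $K^{J-1}w_c^{J-|S|}\mathbb E_c(H\mid O_i,i\in S)$. Finally, $\sum_cK^{2J-2}w_c^{2J-|S|}\lesssim K^{|S|-1}$. ∎

**Lemma S2 (Comparison by regions).** Partition the values of $(X,C)$ into regions. Consider two priors that give each region the same nonrandom probability. Suppose that, under each prior, the conditional laws in different regions are independent.

Let $e_R(T)$ be the squared Hellinger distance between the two mixture laws of $T$ draws from region $R$. Let $T_R$ be the number of observations in $R$. If $\sum_R\mathbb E\,e_R(T_R)\le\frac14$, the two mixture laws of the sample are within $\frac12$ in total variation. If the priors are supported in $\mathcal M$ and have fixed projections $P$ and $P'$, then also $\mathcal R(\mathcal M)\ge\|P-P'\|/4$.

*Proof.* Condition on the region labels, whose law is the same under both priors. Squared Hellinger distance is subadditive over products, and total variation is at most Hellinger distance. The last claim is Le Cam's two-point bound. ∎

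For $M\ge2$ and $\tau\in\{1,\mathrm i\}$, draw $\xi$ uniformly from the solutions of $\xi^M=\tau$. Let $\omega$ be a primitive $M$th root of unity. An *$M$-gon of radius $r$ and type $\tau$* is the real vector $(a_j,b_j)_{j\le M}$ given by $a_j+\mathrm ib_j=r\xi\omega^j$.

**Lemma S3 (Polygons).**

(i) A polynomial of degree less than $M$ in $(a_j,b_j)_{j\le M}$ has the same expectation under both types.

(ii) The function $\Phi_\tau(t)=M^{-1}\sum_jb_j/(1+a_jt)$ is nonrandom. For $|rt|\le\frac12$,
$$\Phi_1(t)=0,\qquad\big|\Phi_{\mathrm i}(t)-r(-rt/2)^{M-1}\big|\le2r|rt|^M.$$

(iii) If $M=4$ and $\tau=1$, then $a_jb_j=0$ for every $j$.

*Proof.* The polynomial in (i) is a linear combination of $\xi^l$ with $|l|<M$. Under either type, $\mathbb E\xi^l=0$ for $0<|l|<M$.

For (ii), the set of vertices does not depend on $\xi$. For type 1 it is closed under conjugation, so $\Phi_1=0$. In general,
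$$\Phi_\tau(t)=r\sum_{l\ge0}(-rt)^l\,\mathbb E\{(\operatorname{Re}\xi)^l\operatorname{Im}\xi\}.$$
The expectation equals $2^{-l}\operatorname{Im}\mathbb E\{\xi(\xi+\bar\xi)^l\}$. This is zero for $l<M-1$ and $2^{1-M}\operatorname{Im}\tau$ for $l=M-1$. It is at most one in absolute value for every $l$, which bounds the remainder.

In (iii), the vertices are $\pm r$ and $\pm\mathrm ir$. ∎

Next, let $1/h$ be a multiple of 8, and identify $[-\frac12,\frac12]^d$ with the torus. Choose a smooth $\chi$ supported in $(-1,1)^d$ with $\sum_{\nu\in\mathbb Z^d}\chi(\cdot-\nu)^2=1$. Let $\chi_\nu$ be the periodic version of $\chi(z/h-\nu)$, with $\nu$ taken modulo $1/h$. For $0\le\nu_1<1/(2h)$, put
$$\varphi_\nu=\chi_\nu-\chi_{\nu+e_1/(2h)}.$$
Then $\int\varphi_\nu=0$ and $\sum\varphi_\nu^2=1$. With independent uniform signs $\sigma_\nu$, the field $\zeta=\sum\sigma_\nu\varphi_\nu$ satisfies
$$\int\zeta=0,\qquad\mathbb E\zeta(z)=0,\qquad\mathbb E\zeta(z)^2=1,\qquad\|\zeta\|_\infty\lesssim1,\qquad\|\zeta\|_{C^s}\lesssim h^{-s}.$$

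**Lemma S4 (Oscillations).** Let $\epsilon\le1$. Suppose that
$$q_\zeta=\bar q+\epsilon\zeta(z)f_1+\epsilon^2\{\zeta(z)^2-1\}f_2$$
is always a probability density with respect to a probability measure under which $z$ is uniform. Suppose also that $\bar q\ge\frac12$ and $|f_1|,|f_2|\lesssim1$, and that these three functions are nonrandom. Then
$$\mathrm{Hel}^2\big(\mathbb E\,q_\zeta^{\otimes T},\bar q^{\otimes T}\big)\lesssim T(T-1)\,\epsilon^4h^d.$$

*Proof.* Since $\mathbb Eq_\zeta=\bar q$, the distance is zero for $T\le1$. Let $\zeta'$ be an independent copy of $\zeta$, and put
$$\Gamma_\nu=\int\varphi_\nu^2\,\frac{(q_\zeta-\bar q)(q_{\zeta'}-\bar q)}{\bar q},\qquad\Gamma=\sum_\nu\Gamma_\nu.$$
Then $1+\Gamma=\int q_\zeta q_{\zeta'}/\bar q\ge0$. The second moment of the likelihood ratio is $\mathbb E(1+\Gamma)^T\le\mathbb Ee^{T\Gamma}$.

There are at most $h^{-d}$ variables $\Gamma_\nu$, each centered and $O(\epsilon^2h^d)$. Each involves boundedly many signs, and each sign enters boundedly many of them. They can therefore be divided into boundedly many families of independent variables. Hölder's inequality and Hoeffding's lemma give $\log\mathbb Ee^{T\Gamma}\lesssim T^2\epsilon^4h^d$.

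Squared Hellinger distance is at most the Kullback–Leibler divergence, which is at most the logarithm of this second moment. ∎

## B Proofs of main results

### B.1 Proof of Theorem 1: upper bound

We may assume $r_n<1$. Define $N$ by $1/N=1/N_2+1/N_4$, and take $h=\eta N^{-1/(4s+d)}$.

**Bias.** Put
$$D_c(u,v)=\int\phi(x-u)\,\pi_c(x)\pi_c(x+v)\{m_c(x+v)-m_c(x)\}\,dx.$$
Then
$$\mathbb E_cU_Q(u)=\int_{\operatorname{ran}Q^\perp}\int_{\operatorname{ran}Q}W_h(t)\,D_c(u,v+t)\,dt\ \psi_Q(v)\,v\,dv.$$
As a function of $v$, $D_c$ is the difference of two terms $\langle f_1,f_2(\cdot+v)\rangle$. In each, both functions have bounded $C^s$ norm and $f_1$ is supported within $\eta$ of $u$.

Let $S_h$ denote convolution with $k_h$ along $\operatorname{ran}Q$. It is self-adjoint, and $I-(2S_h-S_h^2)=(I-S_h)^2$. Smoothing with $W_h$ therefore changes each term by
$$-\big\langle(I-S_h)f_1,\ (I-S_h)f_2(\cdot+v)\big\rangle=O(h^{2s}).$$
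All points involved lie within $4\eta$ of $u$, and hence in $\mathcal X$. It follows that $\mathbb E\hat\Psi(Q)=\Psi(Q)+O(h^{2s})$, where
$$\Psi(Q)=K^3\sum_cw_c^4\int_{\mathcal X_\eta}\bar U_c(u)\,\mathbb E_cV(u)^\top du,\qquad\bar U_c(u)=\int D_c(u,v)\psi_Q(v)\,v\,dv.$$

**Variance.** The function inside $\mathbb U$ in (2) is bounded by a constant times $|W_h(Q(X_1-X_2))|$. Its conditional mean is bounded unless we condition on both $O_1$ and $O_2$. In that case its second moment is $O(h^{-d})$. Since $N_3=(N_2N_4)^{1/2}\ge N$, Lemma S1 gives, for every $Q$,
$$\mathbb E\|\hat\Psi(Q)-\Psi(Q)\|^2\lesssim h^{4s}+n^{-1}+h^{-d}/N\lesssim r_n^2.\tag{4}$$

**Identification.** In this step, the constants in $O(\cdot)$ do not depend on $\eta$. Let $\gamma=\min(s-1,1)$ and $F_c=\pi_c^2\nabla m_c$. Let $\theta=\|P-Q\|$, which equals $\|Q^\perp P\|$ because the ranks agree.

For $v\in\operatorname{ran}Q^\perp$ we have $|Pv|\le\theta|v|$. Stratumwise sufficiency gives
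$$m_c(x+v)-m_c(x)=\int_0^1(Pv)^\top\nabla m_c(x+tv)\,dt.$$
Hence $D_c(u,v)=v^\top F_c(u)+O(\eta^\gamma\theta|v|)$ for such $v$ with $|v|\le\eta$. Since $\int|v|^2\psi_Q=p-d$,
$$\bar U_c=Q^\perp F_c+O(\eta^\gamma\theta),\qquad\text{and likewise}\qquad\mathbb E_cV=F_c+O(\eta^\gamma).\tag{5}$$
Also $|Q^\perp F_c|=O(\theta)$, and $\mathcal X\setminus\mathcal X_\eta$ has volume $O(\eta)$. Therefore
$$\Psi(Q)=Q^\perp\Sigma+O(\eta^\gamma\theta),\qquad\Sigma=K^3\sum_cw_c^4\int_{\mathcal X}F_cF_c^\top.$$

The matrix $\Sigma$ is bounded and equals $P\Sigma P$. By Assumption 1 and Jensen's inequality,
$$\Sigma\succeq L^{-7}\sum_cw_c\int\nabla m_c\nabla m_c^\top\succeq L^{-7}\int\nabla\mu\nabla\mu^\top\succeq\sigma P,\qquad\sigma:=L^{-7}\lambda.\tag{6}$$
Thus $\|Q^\perp\Sigma\|\ge\sigma\theta$. Fixing $\eta$ small enough gives a constant $A_1$ such that, for all $Q$,
$$\tfrac\sigma2\|P-Q\|\le\|\Psi(Q)\|\le A_1\|P-Q\|.\tag{7}$$

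**Search.** We use successive nets, in the manner of Le Cam and Birgé. Let $\mathcal N_j$ be a maximal $2^{-j}$-separated set of rank-$d$ projections, and let $A_2=2(A_1+2)/\sigma\ge1$. Start from any rank-$d$ projection $\hat P_0$. Let $\hat P_j$ minimize $\|\hat\Psi(Q)\|$ over those $Q\in\mathcal N_j$ within $(2A_2+1)2^{-j}$ of $\hat P_{j-1}$. Stop at $j^*=\lceil\log_2(1/r_n)\rceil$.

Let $E_j$ be the event that $\|\hat\Psi(Q)-\Psi(Q)\|\le2^{-j}$ at every $Q\in\mathcal N_j$ within $(4A_2+1)2^{-j}$ of $P$. A volume comparison shows that there are boundedly many such points. So (4) gives $\mathbb P(E_j^c)\lesssim4^jr_n^2$.

Suppose that $\|\hat P_{j-1}-P\|\le A_22^{1-j}$, which holds for $j=1$. The point of $\mathcal N_j$ nearest to $P$ is then eligible at step $j$. Every eligible point is within $(4A_2+1)2^{-j}$ of $P$. On $E_j$, (7) yields
$$\tfrac\sigma2\|\hat P_j-P\|\le(A_1+2)2^{-j},$$
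which continues the induction.

If $E_j$ is the first event to fail, the final error is still $O(2^{-j})$, because the remaining step sizes decrease geometrically. Hence
$$\mathbb E\|\hat P_{j^*}-P\|\lesssim2^{-j^*}+\sum_{j\le j^*}2^{-j}4^jr_n^2\lesssim r_n.\qquad∎$$

### B.2 Proof of Theorem 1: lower bound

All lower bounds use $w_c=1/K$ and $Y\in\{-1,1\}$. A stratum then has density $\pi_c(1+ym_c)$ with respect to the uniform law. Let $z=(x_1,\dots,x_d)$ and
$$G(z)=\frac1{4d}\Big\{z_1+\sum_{j=2}^d\big(z_j^2-\tfrac1{12}\big)\Big\},\qquad G_\theta(x)=G(z)+\theta x_{d+1}.$$
Then $|G|\le\frac18$ and $\int G_\theta=0$. The gradients of $G_\theta$ span the subspace generated by $e_1+4d\theta e_{d+1},e_2,\dots,e_d$. Its projection $P_\theta$ satisfies $\|P_\theta-P_0\|\asymp|\theta|$ for $|\theta|\le1$.

Let $\Phi$ be the function $\Phi_{\mathrm i}$ of Lemma S3 with $M=4$ and $r=\frac14$. It is analytic and nonconstant, so $\Phi'(G)\ne0$ almost everywhere. The matrix in Assumption 1(c) therefore has rank $d$ for both $G$ and $\Phi(G)$.

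Choose $\lambda_0$ so that Assumption 1(c) holds throughout a fixed $C^1$-neighborhood of $G$ and of $\{t\Phi(G):\frac14\le t\le\frac12\}$. Every surface below lies in this neighborhood when the constant $\epsilon_0$ is small. Every nuisance function below satisfies Assumption 1(b) with a fixed $L_0$.

**The term $n^{-1/2}$.** Take $\pi_c=1$, and compare $m_c=G$ with $m_c=G_\theta$, where $\theta=\epsilon_0n^{-1/2}$. The squared Hellinger distance between the sample laws is $O(\epsilon_0^2)$. Hence $\mathcal R(\mathcal M_{\rm str})\gtrsim n^{-1/2}$.

For the other terms, let $\epsilon=\epsilon_0h^s$ and $\theta=\epsilon^2$. We use two choices of a pair of functions $(\rho,g)$:
$$\text{oscillating: }\big(1+\epsilon\zeta x_{d+1},\ G+\epsilon\zeta\big),\qquad\text{tilted: }\big(1,\ G_\theta\big).$$
Both satisfy $\int\rho=1$ and $\int\rho g=0$. In the oscillating pair, $g$ depends only on $z$, and
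$$\rho g=G_\theta+\epsilon\zeta(1+x_{d+1}G)+\epsilon^2(\zeta^2-1)x_{d+1}.\tag{8}$$

**The term involving $N_2$.** Give every stratum the density $\rho(1+yg)$. The first prior uses independent oscillating pairs and has projection $P_0$. The second uses the tilted pair and has projection $P_\theta$.

Take the strata as regions. By (8) and Lemma S4,
$$\sum_R\mathbb E\,e_R(T_R)\lesssim K(n/K)^2\epsilon^4h^d=\epsilon_0^4N_2h^{4s+d}.$$
Choose the largest admissible $h$ with $N_2h^{4s+d}\le1$. For small $\epsilon_0$, Lemma S2 gives the lower bound
$$\mathcal R(\mathcal M_{\rm str})\gtrsim\theta\asymp\min\{1,N_2^{-2s/(4s+d)}\}.$$

**The term involving $N_4$.** This term matters only when $K>n$, so we may assume $K\ge8$. Form $\lfloor K/8\rfloor$ blocks, each consisting of two halves of four strata. Leftover strata have $\pi_c=1$ and $m_c=0$.

Independently in each block, a fair coin declares one half *active* and the other *inert*. The halves receive independent 4-gons of radius $\frac14$, of type $\mathrm i$ for the active half and type 1 for the inert half. Each half also receives a pair $(\rho,g)$. Its $j$th stratum has density $\rho(1+a_jg+b_jy)$, so that
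$$\pi_c=\rho(1+a_jg),\qquad m_c=\frac{b_j}{1+a_jg}.\tag{9}$$

- Under the first prior, the active half is oscillating and the inert half is tilted.
- Under the second prior, the active half is tilted and the inert half is oscillating.

By Lemma S3(iii), $m_c$ is constant in every inert stratum. By part (ii), the four regression functions sum to zero in an inert half and to $4\Phi(g)$ in an active half. Thus $\mu$ is within $O(\epsilon_0)$ in $C^1$ of $t\Phi(G)$, where $t=4\lfloor K/8\rfloor/K\in[\frac14,\frac12]$. Both priors are supported in $\mathcal M_{\rm str}$, with projections $P_0$ and $P_\theta$ respectively.

Take the blocks as regions. We bound $e_R(T)$ by conditioning in two different ways.

First condition on $\zeta$ and on which half oscillates. These have the same law under both priors, and the only remaining difference is the types of the two independent polygons. The likelihood of $T\le3$ observations has degree at most three in each polygon. So $e_R(T)=0$ for $T\le3$, by Lemma S3(i).

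Alternatively, condition on the active half and on the polygons, which also have the same law under both priors. By (8), the density on the block has the form in Lemma S4 under either prior. In both cases $\bar q=1+a_jG_\theta+b_jy\ge\frac12$. The triangle inequality and convexity give $e_R(T)\lesssim T^2\epsilon^4h^d$.

Together, these bounds give $e_R(T)\lesssim T(T-1)(T-2)(T-3)\epsilon^4h^d$ for all $T$. Hence
$$\sum_R\mathbb E\,e_R(T_R)\lesssim K(n/K)^4\epsilon^4h^d=\epsilon_0^4N_4h^{4s+d}.$$
Choosing $h$ as before, with $N_4$ in place of $N_2$, gives the lower bound $\min\{1,N_4^{-2s/(4s+d)}\}$. The largest of the three lower bounds has order $r_n$. ∎

### B.3 Proof of Theorem 2: upper bound

We first estimate $\int f\mu$ for a known bounded function $f$.

**Reduction to products.** Let $p_c=Kw_c\pi_c\in[L^{-2},L^2]$, and put $\iota=(1-\kappa)/(p+3)$. From half of the sample, form histogram estimates $\hat p_c$ with bins of side $\asymp n^{-\iota}$, truncated to $[L^{-2},L^2]$. The $p_c$ are uniformly Lipschitz, and each bin has expected count $\asymp n^{3\iota}$. Bernstein's inequality therefore gives
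$$\max_c\|\hat p_c-p_c\|_\infty\lesssim n^{-\iota}$$
with probability at least $1-1/n$.

Condition on a first half for which this holds. With $J_0=\lceil1/\iota\rceil$,
$$m_c=m_c\{1-(1-p_c/\hat p_c)^{J_0}\}+O(1/n).$$
After expanding the power, it suffices to estimate
$$\sum_cw_c\int f_c\,m_c\,p_c^J,\qquad1\le J\le J_0,\tag{10}$$
from the second half, for known and uniformly bounded functions $f_c$.

**Estimation of products.** Let $\Pi_l$ be the $L^2$ projection onto piecewise polynomials of degree at most $\lceil s\rceil$ on dyadic cubes of side $2^{-l}$. Let $\Delta_l=\Pi_l-\Pi_{l-1}$, with $\Pi_{-1}=0$. Then $\|\Delta_lg\|_\infty\lesssim2^{-ls}\|g\|_{C^s}$. The kernel $\Delta_l(x,x')$ is $O(2^{lp})$ and vanishes unless $|x-x'|\lesssim2^{-l}$.

For $l=(l_1,\dots,l_J)$, consider
$$H_l(O_1,\dots,O_{J+1})=Y_1\int f_{C_1}(x)\prod_{i=1}^J\Delta_{l_i}(x,X_i)\,dx.$$
The unused last argument supplies the weight $w_c$. Indeed, Lemma S1 gives
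$$\mathbb E\,\mathbb U[H_l]=\sum_cw_c\int f_c\,\Delta_{l_1}(m_cp_c)\prod_{i=2}^J\Delta_{l_i}p_c.$$
These means sum to (10), and each is $O(2^{-s\sum l_i})$. We add the statistics with $\sum l_i\le\Lambda$, where $2^{-s\Lambda}\asymp n^{-\alpha}$. The bias is $O(\Lambda^Jn^{-\alpha})$.

For the variance, suppose a set $S$ in Lemma S1 contains $M\ge1$ of the first $J$ indices. Let $i^*$ be one of them with the largest level. The other $M-1$ levels sum to at most $\Lambda(M-1)/M$. Factors with indices outside $S$ have bounded means. Cauchy–Schwarz with respect to $|\Delta_{l_{i^*}}(x,X_{i^*})|\,dx$ gives
$$
\begin{aligned}
\mathbb E_c\{\mathbb E_c(H_l\mid O_i,i\in S)\}^2
&\lesssim\int\mathbb E_c|\Delta_{l_{i^*}}(x,X)|\prod_{i\in S,\ i\le J,\ i\ne i^*}\mathbb E_c\Delta_{l_i}(x,X)^2\,dx\\
&\lesssim2^{p\Lambda(M-1)/M}.
\end{aligned}
$$
Since $K\le n$, we have $N_{|S|}\ge N_M$. The contribution of $S$ is therefore at most a constant times
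$$N_M^{-1}\,n^{\alpha p(M-1)/(sM)}\lesssim n^{-2\alpha},$$
by the definition of $\alpha$. The set $S=\{J+1\}$ contributes $O(1/n)$.

There are $O(\Lambda^J)$ statistics in the sum. After truncation to a fixed bounded interval, the resulting estimate of $\int f\mu$ has mean absolute error $O(n^{-\alpha}(\log n)^{J_0})$.

**The subspace.** For $u\in\mathcal X_\eta$, let
$$v(u)=\int\phi(x-u)\nabla\mu(x)\,dx=-\int\mu(x)\nabla\phi(x-u)\,dx.$$
This vector lies in $\mathcal S$ and equals $\nabla\mu(u)+O(\eta^\gamma)$. For small fixed $\eta$, the matrix $\int_{\mathcal X_\eta}vv^\top$ has range $\mathcal S$ and $d$th eigenvalue at least $\lambda/2$.

Estimate each coordinate of $v(u)$ as above. Let $\hat P$ project onto the leading $d$ eigenvectors of $\int_{\mathcal X_\eta}\hat v\hat v^\top$. The Davis–Kahan inequality gives the upper bound in (3). ∎

### B.4 Proof of Theorem 2: lower bound

The term $M=1$ follows from B.2, because $\mathcal M_{\rm str}\subset\mathcal M_{\rm mean}$. We show that, for fixed $M\ge2$ and $K\ge4^pM$,
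$$\mathcal R(\mathcal M_{\rm mean})\gtrsim\min\big\{1,\ N_M^{-sM/(2sM+(M-1)p)}\big\}.\tag{11}$$
This gives the lower bound in (3). For $\kappa>1$, it gives a constant lower bound on choosing $M>\kappa/(\kappa-1)$.

Take the largest $h$ such that $1/h$ is a multiple of 8 and
$$N_Mh^{2sM+(M-1)p}=n\,(nh^p/K)^{M-1}h^{2sM}\le1.$$
The right side of (11) has order $h^{sM}$. If $nh^p>K$, then $h^{sM}\le n^{-1/2}$ and (11) is already proved. So assume $nh^p\le K$.

**Construction.** Define $\chi_\nu$ as in Appendix A, now on the $p$-dimensional torus. Choose a smooth $\upsilon$ that is supported in $(-2,2)^p$, equals one on $[-1,1]^p$, and has integral zero. Let $\upsilon_\nu$ be the periodic version of $\upsilon(x/h-\nu)$.

The residues of $\nu$ modulo 4 form $4^p$ classes. Within each class, the cubes $h\nu+h(-2,2)^p$ tile the torus up to a null set. Assign to each class $B=\lfloor K/(4^pM)\rfloor$ groups of $M$ strata. Leftover strata have $\pi_c=1$ and $m_c=G$.

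For every group and every $\nu$ in its class, draw an independent $M$-gon of radius $\epsilon=\epsilon_0h^s$ and type $\tau$. On the corresponding cube, give the $j$th stratum of the group the density
$$(1+a_j\upsilon_\nu)(1+yG)+y\,b_j\,x_{d+1}\chi_\nu^2.\tag{12}$$
Because $\upsilon_\nu=1$ on the support of $\chi_\nu$, this means that
$$\pi_c=1+a_j\upsilon_\nu,\qquad m_c=G+\frac{b_j}{1+a_j}\,x_{d+1}\chi_\nu^2.$$
These functions are within $O(\epsilon_0)$ of $1$ and $G$ in $C^s$.

Summing over strata and using $\sum\chi_\nu^2=1$ gives the exact identity
$$\mu=G+\frac{BM}{K}\,\Phi_\tau(1)\,x_{d+1}.$$
By Lemma S3(ii), type 1 yields $\mu=G$. For small $\epsilon_0$, type $\mathrm i$ yields $\mu=G_\theta$ with $|\theta|\asymp\epsilon^M$. Both priors are supported in $\mathcal M_{\rm mean}$.

**Comparison.** Take the pairs of a group and a cube as regions. There are at most $Kh^{-p}$ of them. Each has the fixed probability $M(4h)^p/K$, since $\int\upsilon_\nu=0$.

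The density (12) is at least $\frac12$ and is affine in the polygon. In a product of $T$ such densities, the terms of degree less than $M$ have equal means under both types. The remaining terms total at most $A^T\epsilon^M$ for a constant $A$. After enlarging $A$,
$$e_R(T)\le A^T\epsilon^{2M}\mathbf 1\{T\ge M\}.$$
Now $\mathbb P(T_R=t)\le(\mathbb ET_R)^t/t!$ and $\mathbb ET_R\lesssim nh^p/K\le1$. Therefore
$$\sum_R\mathbb E\,e_R(T_R)\lesssim Kh^{-p}\epsilon^{2M}(nh^p/K)^M=\epsilon_0^{2M}N_Mh^{2sM+(M-1)p}\le\epsilon_0^{2M}.$$
Lemma S2 proves (11). ∎

### B.5 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Choose $M>\kappa/(\kappa-1)$, so that $N_M\to0$, and take $h=\frac18$. Repeat the construction of B.4 on the $d$-dimensional torus of $z$, with $x_1$ in place of $x_{d+1}$.

Every $m_c$ now depends only on $z$. Both priors are therefore supported in $\mathcal M_{\rm str}$, with the same projection $P_0$. Their surfaces are $G$ and $G+\theta x_1$, where $|\theta|$ is bounded away from zero. The comparison in B.4 bounds the squared Hellinger distance between the sample laws by $O(N_M)\to0$.

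The two surfaces are at least $|\theta|/4$ apart in $L^2$. With probability tending to one, some observation has $|X_{i1}|\ge\frac14$, and they are then also that far apart at a sample point. In either loss, an error below $|\theta|/8$ would identify the prior. Under one of the priors, a larger error thus has probability at least $\frac12-o(1)$. ∎

*Proof of Proposition 2.* Let
$$\hat\Sigma=\mathbb U\Big[\int_{\mathcal X_\eta}V(u;O_1,O_2)V(u;O_3,O_4)^\top du\Big].$$
By (5), $\|\mathbb E\hat\Sigma-\Sigma\|\le\sigma/4$ for small fixed $\eta$. By (6), $\Sigma$ has exactly $d$ nonzero eigenvalues, all at least $\sigma$. Let $\hat d$ count the singular values of $\hat\Sigma$ that exceed $\sigma/2$. The function inside $\mathbb U$ is bounded, so Lemma S1 and Chebyshev's inequality give the stated error probability.

For the converse, form blocks of four strata as in (9), with $(\rho,g)=(1,G)$ and independent 4-gons of radius $\frac14$. Leftover strata have $\pi_c=1$ and $m_c=0$. Type 1 gives structural dimension zero. Type $\mathrm i$ gives $\mu=t\Phi(G)$ with $t\ge\frac12$, which satisfies Assumption 1(c) with dimension $d\ge1$.

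By Lemma S3(i), the two sample laws agree on the event that no block contains four or more observations. The complement of this event has probability $O(N_4)$, which tends to zero. ∎
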